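# A short convergence proof for an inertial Halpern-type algorithm under corrected parameter conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Muangchoo, Adamu, Ibrahim and Abubakar (2022) stated a strong convergence theorem for an inertial Halpern-type algorithm that finds a zero of the sum of an inverse strongly monotone operator and a maximal monotone operator on a 2-uniformly convex and uniformly smooth real Banach space. As printed, the theorem is false. We prove it after three corrections: the step sizes stay away from zero, their upper bound uses the convexity constant of the space, and the weights actually given to the anchor have infinite sum. Examples show that none of the corrections can be omitted. All other hypotheses are kept or weakened. The proof consists of two applications of one identity, one weak compactness argument and an elementary recursion. It needs neither a preliminary bound on the iterates nor a division into cases.

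**Keywords** Monotone inclusion · Halpern iteration · Inertia · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 49M27

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality map $J$. Given monotone operators $A:E\to E^*$ and $B:E\to 2^{E^*}$, we consider the inclusion problem

$$\text{find}\quad z\in E\quad\text{with}\quad 0\in Az+Bz, \tag{1}$$

and denote its solution set by $\Omega$. In a Hilbert space, the basic method for (1) is the forward-backward iteration (see Passty 1979)

$$a_{n+1}=(I+\nu_nB)^{-1}(a_n-\nu_nAa_n). \tag{2}$$

Its iterates need not converge in norm. A standard remedy, going back to Halpern (1967), is to average each iterate with a fixed anchor $u$. On 2-uniformly convex and uniformly smooth spaces, Shehu (2019) did this for Tseng's variant of (2). In the same spaces, Kimura and Nakajo (2019) treated an $\alpha$-inverse strongly monotone $A$ and a maximal monotone $B$ by the scheme

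$$a_{n+1}=\Pi_C(J+\nu_nB)^{-1}\big(\mu_nJu+(1-\mu_n)Ja_n-\nu_nAa_n\big), \tag{3}$$

where $\Pi_C$ is the generalized projection onto a closed convex set $C$.

Inertial algorithms in this setting were then proposed by Adamu et al. (2022) and by Muangchoo et al. (2022). The latter start from $a_0,a_1,u\in E$ and set

$$\begin{cases}
x_n=J^{-1}\big(Ja_n+\tau_n(Ja_n-Ja_{n-1})\big),\\
w_n=(J+\nu_nB)^{-1}(Jx_n-\nu_nAx_n),\\
y_n=J^{-1}\big(\mu_nJu+(1-\mu_n)Jw_n\big),\\
a_{n+1}=J^{-1}\big(\varepsilon_nJx_n+(1-\varepsilon_n)Jy_n\big).
\end{cases}\tag{4}$$

Their Theorem 3.1 asserts that $\{a_n\}$ converges strongly to a point of $\Omega\ne\emptyset$, identified in the proof as $\Pi_\Omega u$, whenever $\sigma_n,\mu_n,\varepsilon_n\in(0,1)$ and

$$\begin{gathered}
0<\tau_n\le\tau<1,\qquad \tau_n\max\{\|Ja_n-Ja_{n-1}\|^2,\ \phi(a_n,a_{n-1})\}\le\sigma_n,\qquad \textstyle\sum\sigma_n<\infty,\\
0<\nu_n<2\alpha\gamma,\qquad \mu_n\to0,\qquad \textstyle\sum\mu_n=\infty,\qquad \{\varepsilon_n\}\text{ is nondecreasing}.
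\end{gathered}\tag{5}$$

Here $\phi$ is Alber's functional and $\gamma$ is a 2-uniform smoothness constant (see Section 2). This statement needs three corrections, each of which reflects a requirement of the original argument.

1. We assume $\inf\nu_n>0$. The usual proof that weak cluster points solve (1) divides by $\nu_n$.
2. We assume $\sum(1-\varepsilon_n)\mu_n=\infty$. The original proof applies the lemma of Xu (2002) with these weights. If $\sup\varepsilon_n<1$, this is just the printed condition $\sum\mu_n=\infty$.
3. In the bound on $\nu_n$, we read $\gamma$ as the convexity constant $c$ of property P1 below. In a Hilbert space the best values of both constants are $1$.

Section 4 shows that the assertion fails if any one of these corrections is omitted.

In this paper we give a short proof of the corrected theorem, for the same spaces, operators and inertial parameters. The idea is to compute $\phi(z,a_{n+1})$ exactly instead of estimating it by convexity. Three negative terms appear. At the only indices that could obstruct convergence, one of them gives weak compactness and the other two force the weak limit to solve (1). Section 5 compares this with earlier proofs and credits the ideas we borrow.

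## 2 Preliminaries

From now on, $E$ is a 2-uniformly convex and uniformly smooth real Banach space. Then $E$ is reflexive, and $J:E\to E^*$ is a bijection that is uniformly norm-to-norm continuous on bounded sets (see Alber and Ryazantseva 2006). Alber's functional is

$$\phi(p,r)=\|p\|^2-2\langle p,Jr\rangle+\|r\|^2,\qquad p,r\in E.$$

The function $\phi(\cdot,u)$ is weakly lower semicontinuous. On a nonempty closed convex set $C$ it has a unique minimizer, denoted by $\Pi_Cu$. For all $p,r,v\in E$ we have:

**P1:** $\phi(p,r)\ge c\|p-r\|^2$, with a constant $c>0$ depending only on $E$.

**P2:** $\phi(p,r)=\phi(p,v)+\phi(v,r)+2\langle p-v,Jv-Jr\rangle$.

**P3:** $\phi(p,r)\le c^{-1}\|Jp-Jr\|^2$.

**P4:** If $Jv=\sum_{i=1}^k\lambda_iJr_i$, where the $\lambda_i$ are real numbers of any sign with sum $1$, then

$$\phi(p,v)=\sum_{i=1}^k\lambda_i\big(\phi(p,r_i)-\phi(v,r_i)\big).$$

Property P1 is the standard inequality form of 2-uniform convexity (Xu 1991), and we fix any $c$ for which it holds. Property P2 follows by expanding the definition. For P3, use P1 to get

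$$\phi(p,r)=2\langle p-r,Jp-Jr\rangle-\phi(r,p)\le2\|p-r\|\,\|Jp-Jr\|-c\|p-r\|^2\le c^{-1}\|Jp-Jr\|^2.$$

For P4, take $r=r_i$ in P2, multiply by $\lambda_i$ and add. The pairings sum to zero.

The constant $\gamma$ of (5) is one for which

$$\|f+g\|^2\le\|f\|^2+2\langle J^{-1}f,g\rangle+\gamma\|g\|^2,\qquad f,g\in E^*. \tag{6}$$

It will appear only in the examples.

Let $B:E\to2^{E^*}$ be maximal monotone, and let $A:E\to E^*$ be $\alpha$-inverse strongly monotone for some $\alpha>0$, that is,

$$\langle p-r,Ap-Ar\rangle\ge\alpha\|Ap-Ar\|^2,\qquad p,r\in E.$$

In particular, $A$ is monotone and Lipschitz continuous. We use two classical facts (Rockafellar 1970; see also Shehu 2019, Section 2). First, $(J+\nu B)^{-1}$ is single-valued and defined on all of $E^*$ for each $\nu>0$. Second, the sum of a maximal monotone operator and an everywhere defined, monotone, Lipschitz operator is maximal monotone. Hence $\Omega=(A+B)^{-1}0$ is closed and convex, and

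$$p_k\rightharpoonup p,\quad q_k\in(A+B)p_k,\quad \|q_k\|\to0\qquad\Longrightarrow\qquad p\in\Omega. \tag{7}$$

To see (7), pass to the limit in $\langle p_k-v,q_k-v^*\rangle\ge0$ for each $v^*\in(A+B)v$, and use maximality.

The first lemma is the familiar forward-backward estimate (cf. Kimura and Nakajo 2019).

**Lemma 2.1** *Let $z\in\Omega$, $x\in E$, $0<\nu\le2\alpha c$ and $w=(J+\nu B)^{-1}(Jx-\nu Ax)$. Then $\phi(z,w)\le\phi(z,x)$.*

*Proof* Put $d=Ax-Az$. Since $\nu^{-1}(Jx-Jw)-Ax\in Bw$ and $-Az\in Bz$, the assumptions on $B$ and $A$ give

$$\langle w-z,Jx-Jw\rangle\ge\nu\langle w-z,d\rangle\ge\nu\alpha\|d\|^2-\nu\|w-x\|\,\|d\|\ge-\frac{\nu}{4\alpha}\|w-x\|^2.$$

By P2 and P1,

$$\phi(z,x)-\phi(z,w)=\phi(w,x)+2\langle w-z,Jx-Jw\rangle\ge\Big(c-\frac{\nu}{2\alpha}\Big)\|w-x\|^2\ge0.\qquad\square$$

The second lemma adds an inertial term to the recursion of Xu (2002). We write $[t]_+=\max\{t,0\}$.

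**Lemma 2.2** *Let $\tau\in[0,1)$, $s_n\ge0$, $e_n\ge0$, $\theta_n\in[0,1]$ and $b_n\in\mathbb R$ satisfy*

$$s_{n+1}\le(1-\theta_n)\big(s_n+\tau[s_n-s_{n-1}]_+\big)+\theta_nb_n+e_n,\qquad n\ge1. \tag{8}$$

*If $\sum\theta_n=\infty$, $\sum e_n<\infty$ and $\limsup b_n\le0$, then $s_n\to0$.*

*Proof* Put $\delta_n=[s_n-s_{n-1}]_+$ and $L_n=(1-\tau)s_n+\tau\delta_n$. Given $\eta>0$, choose $m\ge1$ such that $\sum_{n\ge m}e_n\le\eta$ and $b_n\le\eta$ for all $n\ge m$. For these $n$, let

$$R_n=(1-\theta_n)\tau\delta_n+\theta_n\eta+e_n\ge0.$$

By (8), $s_{n+1}\le(1-\theta_n)s_n+R_n$, and therefore also $\delta_{n+1}\le R_n$. Adding these two inequalities with weights $1-\tau$ and $\tau$ gives

$$L_{n+1}\le(1-\tau)(1-\theta_n)s_n+R_n=(1-\theta_n)L_n+\theta_n\eta+e_n.$$

By induction,

$$L_{n+1}\le L_m\prod_{k=m}^n(1-\theta_k)+\eta+\sum_{k=m}^ne_k.$$

The product tends to $0$, so $(1-\tau)\limsup s_n\le2\eta$. Since $\eta$ is arbitrary, $s_n\to0$. $\square$

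## 3 Main result

**Theorem 3.1** *Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space, with $c$ as in* P1. *Let $A:E\to E^*$ be $\alpha$-inverse strongly monotone, let $B:E\to2^{E^*}$ be maximal monotone, and suppose that $\Omega=(A+B)^{-1}0\ne\emptyset$. Let $\{a_n\}$ be generated by* (4) *from any $a_0,a_1,u\in E$, where*

- **(C1)** $0\le\tau_n\le\tau<1$ *and* $\sum\tau_n\|Ja_n-Ja_{n-1}\|^2<\infty$;
- **(C2)** $\inf\nu_n>0$ *and* $\nu_n\le2\alpha c$;
- **(C3)** $\mu_n,\varepsilon_n\in(0,1)$, $\ \mu_n\to0$, $\ \inf\varepsilon_n>0$ *and* $\sum(1-\varepsilon_n)\mu_n=\infty$.

*Then $\{a_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof* Put $z=\Pi_\Omega u$, $s_n=\phi(z,a_n)$, $\theta_n=(1-\varepsilon_n)\mu_n$ and $\beta_n=(1-\varepsilon_n)(1-\mu_n)$. Then $\varepsilon_n+\beta_n+\theta_n=1$, and (4) gives

$$Jx_n=(1+\tau_n)Ja_n-\tau_nJa_{n-1},\qquad Ja_{n+1}=\varepsilon_nJx_n+\beta_nJw_n+\theta_nJu.$$

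Apply P4 to the first equation and drop the term $-(1+\tau_n)\phi(x_n,a_n)$. This yields

$$\phi(z,x_n)\le s_n+\tau[s_n-s_{n-1}]_++e_n,\qquad e_n:=\tau_n\phi(x_n,a_{n-1}). \tag{9}$$

Since $Jx_n-Ja_{n-1}=(1+\tau_n)(Ja_n-Ja_{n-1})$, P3 gives $e_n\le4c^{-1}\tau_n\|Ja_n-Ja_{n-1}\|^2$. Thus $\sum e_n<\infty$.

Apply P4 to the second equation and use $\phi(z,w_n)\le\phi(z,x_n)$ from Lemma 2.1. This yields

$$s_{n+1}\le(1-\theta_n)\phi(z,x_n)+\theta_nb_n, \tag{10}$$

where

$$b_n:=\phi(z,u)-\phi(a_{n+1},u)-\frac{\varepsilon_n}{\theta_n}\phi(a_{n+1},x_n)-\frac{\beta_n}{\theta_n}\phi(a_{n+1},w_n).$$

Together, (9) and (10) give (8). By Lemma 2.2 and P1, it remains only to show that $\limsup b_n\le0$.

Suppose not. Then there are $\eta>0$ and an infinite set $N$ of indices such that

$$\phi(a_{n+1},u)+\frac{\varepsilon_n}{\theta_n}\phi(a_{n+1},x_n)+\frac{\beta_n}{\theta_n}\phi(a_{n+1},w_n)\le\phi(z,u)-\eta,\qquad n\in N. \tag{11}$$

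Each of the three terms on the left is nonnegative. All limits below are taken along $N$.

By P1, the bound on the first term shows that $\{a_{n+1}\}_{n\in N}$ is bounded. After shrinking $N$, we have $a_{n+1}\rightharpoonup p$ for some $p\in E$. Weak lower semicontinuity gives

$$\phi(p,u)\le\phi(z,u)-\eta. \tag{12}$$

The coefficients $\varepsilon_n/\theta_n\ge\varepsilon_n/\mu_n$ and $\beta_n/\theta_n=(1-\mu_n)/\mu_n$ of the other two terms tend to infinity. By (11) and P1, $\|a_{n+1}-x_n\|\to0$ and $\|a_{n+1}-w_n\|\to0$. Hence $x_n$ and $w_n$ are bounded along $N$, $w_n\rightharpoonup p$, and $\|x_n-w_n\|\to0$. Since $J$ is uniformly continuous on bounded sets, $A$ is Lipschitz and $\inf\nu_n>0$,

$$(A+B)w_n\ni\frac{Jx_n-Jw_n}{\nu_n}+Aw_n-Ax_n\longrightarrow0\quad\text{in norm}.$$

By (7), $p\in\Omega$. This contradicts (12), because $z$ minimizes $\phi(\cdot,u)$ over $\Omega$. $\square$

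**Remark 1** Conditions (5), with the three corrections, imply (C1)–(C3). Indeed, $\tau_n\|Ja_n-Ja_{n-1}\|^2\le\sigma_n$ and $\varepsilon_n\ge\varepsilon_1>0$. So Theorem 3.1 contains the whole corrected theorem of Muangchoo et al. (2022). It also drops the restriction on $\tau_n\phi(a_n,a_{n-1})$ and the monotonicity of $\{\varepsilon_n\}$, and it allows the endpoint $\nu_n=2\alpha c$. The case $\varepsilon_n\to1$ is covered whenever the series in (C3) diverges.

**Remark 2** The lower bound on $\nu_n$ is used only in the last display of the proof, and (11) gives $\|x_n-w_n\|=O(\sqrt{\mu_n})$ along $N$. In a Hilbert space, one may therefore replace $\inf\nu_n>0$ by $\nu_n>0$ and $\mu_n/\nu_n^2\to0$.

## 4 An application and counterexamples

The image recovery model considered by Muangchoo et al. (2022) is the minimization of $\frac12\|Lx-b\|^2+\lambda\|x\|_1$ over $\mathbb R^d$, with a matrix $L\ne0$ and $\lambda>0$. Its minimizers exist and are the solutions of (1) for $Ax=L^T(Lx-b)$ and $B=\lambda\,\partial\|\cdot\|_1$. Here $c=1$ and $\alpha=\|L\|^{-2}$, so under (C1)–(C3) the iterates converge to the minimizer nearest to $u$. The values $\varepsilon_n=n/(n+1)$ and $\mu_n=1/(10n+1)$ used in their image experiment violate (C3), and we make no claim about them.

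The following examples satisfy all the printed conditions (5). Each choice of parameters violates exactly one of the three corrections.

**Example 1** (Corrections 1 and 2) Take $E=\mathbb R$, $Ax=x$ and $B=0$, so that $\alpha=c=\gamma=1$ and $\Omega=\{0\}$. Let

$$a_0=a_1=u=1,\qquad \mu_n=\tfrac1{n+1},\qquad \tau=\tfrac12,\qquad \sigma_n=2^{-n},\qquad \tau_n=2^{-n-2},$$

and choose either

- (a) $\varepsilon_n=\frac12$ and $\nu_n=2^{-n-1}$, so that $\inf\nu_n=0$; or
- (b) $\varepsilon_n=1-2^{-n-2}$ and $\nu_n=1$, so that $\sum(1-\varepsilon_n)\mu_n<\infty$.

With $\theta_n$ and $\beta_n$ as in Section 3, both choices give $\beta_n\nu_n\le2^{-n-2}$ and

$$1-a_{n+1}=(1-\theta_n-\beta_n\nu_n)(1-x_n)+\beta_n\nu_n.$$

The factor in front of $1-x_n$ lies in $[0,1]$, so

$$|1-a_{n+1}|\le|1-a_n|+2^{-n-2}\big(|a_n-a_{n-1}|+1\big).$$

By induction, $|1-a_n|\le\frac12-2^{-n}$ and $|a_n-a_{n-1}|\le1$ for all $n\ge1$. The second bound shows that $\tau_n$ satisfies (5). The first shows that $a_n\ge\frac12$, so $\{a_n\}$ does not converge to a point of $\Omega$.

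**Example 2** (Correction 3) Take $E=l_{3/2}$, so that $E^*=l_3$. Testing (6) with $f=(1,1,0,\dots)$ and $g=(t,-t,0,\dots)$, $0<t<1$, gives $(1+3t^2)^{2/3}\le1+\gamma t^2$. Letting $t\to0$ shows that every admissible $\gamma$ is at least $2$.

Let $e=(1,0,0,\dots)$, $A(\xi_1,\xi_2,\dots)=\xi_1e$ and $B=0$, so that $\alpha=1$. Choose

$$u=0,\qquad a_0=a_1=e,\qquad \nu_n=3<2\alpha\gamma,\qquad \varepsilon_n=\tfrac1{10},\qquad \mu_n=\tfrac1{n+9},$$

and any $\tau_n$ allowed by (5). Since $J(te)=te$, all iterates lie on the line $\mathbb Re$, which we identify with $\mathbb R$. Then $w_n=-2x_n$ and

$$a_{n+1}=\rho_nx_n,\qquad \rho_n=\tfrac1{10}-\tfrac95(1-\mu_n)\le-\tfrac32.$$

We have $x_1=a_1$. Whenever $a_n$ and $a_{n-1}$ have opposite signs, $x_n$ has the sign of $a_n$ and $|x_n|\ge|a_n|$. By induction, the signs of $a_1,a_2,\dots$ alternate and $\|a_{n+1}\|\ge(3/2)^n$. The iterates are unbounded.

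## 5 Discussion

The argument of Muangchoo et al. (2022) follows the usual plan for Halpern iterations in Banach spaces. For schemes without inertia, this plan can be seen in Aoyama et al. (2012, Theorem 4.1) and Shehu (2019, Theorem 3.12); see also Nilsrakoo and Saejung (2011). One first bounds the iterates. One then separates two cases according to the behaviour of $\{\phi(z,a_n)\}$, using the lemma of Maingé (2008) in one of them. In each case one shows that the residuals vanish and invokes the variational inequality for $\Pi_\Omega$. The case distinction can be moved into a lemma on real sequences, as in Saejung and Yotkaew (2012), and Barros et al. (2026, Lemma 3.1) use a related lemma in finite dimensions. Neither of these lemmas has an inertial term.

The proof in Section 3 removes the boundedness step and the case distinction, and neither is concealed in Lemma 2.2, which is a linear recursion for $L_n$. Boundedness is needed only along $N$, where it is read off from (11). The proof also does without the variational inequality for $\Pi_\Omega$, the auxiliary functional $V$, and the gauge-function inequality for uniformly convex spaces, all of which the original argument uses. The single identity P4 handles the inertial, averaging and anchoring steps.

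Several ingredients are known.

- P2 is the three-point identity of Chen and Teboulle (1993). For nonnegative weights, P4 is a form of the variance decomposition for Bregman distances (cf. Banerjee et al. 2005).
- Condition (C1) and the use of $[s_n-s_{n-1}]_+$ go back to Alvarez and Attouch (2001). Lemma 2.2 combines their device with the lemma of Xu (2002).
- Absorbing a residual, divided by the anchor weight, into $b_n$ is a known device in Hilbert spaces (see, e.g., Yao et al. 2018).
- Comparing a weak cluster point with $\Pi_\Omega u$ by lower semicontinuity is customary for hybrid projection methods (see Kamimura and Takahashi 2002).

The simplification here comes from combining these ideas in the inequality (11) and the quantity $L_n$.

## 6 Conclusion

On a 2-uniformly convex and uniformly smooth space, with $A$ inverse strongly monotone, $B$ maximal monotone and $\Omega\neq\emptyset$, algorithm (4) converges strongly to $\Pi_\Omega u$ under (C1)–(C3). These conditions cover the theorem of Muangchoo et al. (2022) after three corrections, none of which can be omitted. Apart from classical facts about the geometry of $E$ and maximal monotone operators, every step has been proved above.
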